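# Likelihood-based selection: the exact degree of separation and the price of dimension

Claude

*Autonomous unpublished manuscript*

## Summary

Shen, Pan and Zhu (2012) stated that constrained $L_0$-likelihood reconstructs the oracle estimator whenever a Hellinger degree of separation $C_{\min}$ exceeds a large multiple of $(\log p)/n$. We determine how much separation a general likelihood requires. With $p_0$ informative features and candidate models of bracketing dimension $D$, the critical value of $nC_{\min}$ is $\log\{p_0(p-p_0)\}$ plus a term of order $D\log(2+D^{-1}\log p)$. Constrained likelihood attains this value, with an error bound whose leading constants are optimal. No method avoids the second term, so the 2012 theorem needs a correction. We then show that smoothness removes this term. For exponential families with sub-exponential sufficient statistics, a bias-corrected method reconstructs the oracle estimator when $nC_{\min}\ge\frac32\log p$. It needs only an upper bound $o(n/\log p)$ on the sparsity, permits $o(n/\log n)$ nuisance parameters, and uses no eigenvalue condition. Within the same class, constrained likelihood can fail even when $nC_{\min}$ is of order $\sqrt n$. An application to Gaussian graphical models is given.

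**Keywords:** Bias reduction; bracketing entropy; exponential families; graphical models; nuisance parameters; sharp threshold.

## 1 Introduction

Informative features can be identified only if every small model that omits some of them lies far enough from the truth. How far is enough is well understood, up to constants, in linear regression. This article studies the question for a general likelihood.

Let $Y_1,\dots,Y_n$ be independent with density $g(\theta^0,\cdot)$ relative to a measure $\mu$. Here $\theta=(\beta,\eta)\in\Theta$, with $\beta\in\mathbb R^p$ and $\eta$ a nuisance parameter. The support $A_0$ of $\beta^0$ has size $p_0$, where $1\le p_0\le p/2$. Write $L(\theta)=\sum_i\log g(\theta,Y_i)$ and $\Theta_A=\{\theta\in\Theta:\beta_j=0\text{ for }j\notin A\}$. The oracle estimator $\hat\theta^{ml}$ maximizes $L$ over $\Theta_{A_0}$, and the constrained estimator $\hat\theta^{L_0}$ solves

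$$\max_{\theta\in\Theta} L(\theta)\quad\text{subject to}\quad\sum_{j=1}^pI(\beta_j\ne0)\le p_0.\tag{1}$$

With $h^2(\theta,\theta')=1-\int\{g(\theta,y)g(\theta',y)\}^{1/2}d\mu(y)$, the degree of separation is

$$C_{\min}=\min_{A\ne A_0,\ |A|\le p_0}\ \inf_{\theta\in\Theta_A}\frac{h^2(\theta,\theta^0)}{|A_0\setminus A|}.\tag{2}$$

Theorem 1 of Shen, Pan and Zhu [17] asserts, under an entropy condition, that

$$P(\hat\theta^{L_0}\ne\hat\theta^{ml})\le\exp\{-c\,nC_{\min}+2\log(p+1)+3\},\tag{3}$$

with an explicit $c<10^{-4}$. Their displayed definition of $h^2$ is half of ours.

Later work has concentrated on linear regression [6, 16, 18], where coefficients shared by two competing models cancel exactly. Outside that setting, arguments based on a quadratic expansion restrict the sparsity to a small power of $n$; see [3, 12] for generalized linear models. For general exponential families, [10] obtains risk bounds and approximate selection under a restricted eigenvalue condition. As for the exponent, (3) inherits its constant from [21]. Sharper exponents are available from bracketing at a single scale [22], which costs a factor $\log n$ in parametric models, or from exponential moments of log-likelihood increments [7].

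Three questions remain. First, what are the best constants in (3)? Second, can the dimension of the candidate models really be absent from the bound? Third, if it cannot, when does a separation of order $(\log p)/n$ suffice?

We answer these in turn. First, Theorem 1 replaces $c$ by $1$ and $2\log(p+1)$ by $\Lambda$, at the cost of a remainder that is of order $R$ near the threshold. Here $D$ is a bracketing dimension and

$$\Lambda=\log\{p_0(p-p_0)\},\qquad R=D\log(2+\Lambda/D).\tag{4}$$

Second, Theorem 3 and Corollary 1 show that no method improves the two leading constants or the order of the remainder. In particular, (3) is false in the generality claimed. Third, Theorem 2 recovers a dimension-free bound for smooth likelihoods, by a different estimator that does not use $p_0$. For exponential families it covers every sparsity $o(n/\log p)$. This is essentially the whole possible range: if $\beta=0$ is allowed, then $C_{\min}\le1/p_0$, so $nC_{\min}\ge\log p$ forces $p_0\le n/\log p$.

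Section 2 describes the method, and Section 3 gives the upper and lower bounds. Sections 4 and 5 treat exponential families and precision matrices. Proofs are in Section 6.

## 2 Method and computation

### 2.1 Method

Competing models are compared within their union, after a bias correction of high order. The correction combines a Taylor expansion with sample splitting, as Koltchinskii and Li [11] do for smooth functionals. We let its order grow with $n$ and keep the exact constant in its tail. We then choose the smallest model that no test rejects, an idea used for linear models in [2, 15, 19].

Suppose $\eta\in\mathbb R^q$. For a set $S$, let $V_S=\{(\beta,\eta)\in\mathbb R^{p+q}:\beta_j=0\text{ for }j\notin S\}$. Given $\bar\theta\in\Theta_S$, let $\mathcal I$ be the Fisher information of the submodel $\Theta_S$ at $\bar\theta$. Equip $V_S$ with $\langle u,v\rangle=u^T\mathcal Iv$ and its norm $\|\cdot\|$. Multilinear maps carry the operator norm. Define

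$$\xi(y)=\mathcal I^{-1}\nabla\log g(\bar\theta,y),\qquad F(v)=E_{\bar\theta+v}\,\xi(Y),\qquad F_l=F^{(l)}(0)/l!,$$

with derivatives taken in $V_S$. Given an order $m$, let $G_1$ be the identity, and for $j\ge2$ define the $j$-linear map

$$G_j=-\sum_{l=2}^{\min(j,m)}\ \sum_{j_1+\dots+j_l=j}F_l[G_{j_1},\dots,G_{j_l}].\tag{5}$$

The $j_i$ are positive, and the $j$ arguments are passed in order to $G_{j_1},\dots,G_{j_l}$. These maps invert the Taylor polynomial of $F$.

### 2.2 Algorithm

Choose $K$ with $p_0\le K\le p$, a level $\lambda\ge\log p$, and $\gamma\in(0,1]$. Put $d=2K+q$ and $\delta=\gamma/10$. Steps 1 and 2 are run for all disjoint $A,J$ with $|A|\le K$ and $1\le|J|\le K$. Write $S=A\cup J$, and let $m'=m$ if $\lambda|J|\le d$ and $m'=1$ otherwise.

**Algorithm 1**

**Step 1.** (Pilot) Compute the maximum likelihood estimate $\bar\theta$ over $\Theta_S$ from $\lfloor\delta n\rfloor$ observations.

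**Step 2.** (Correction) Split the other observations into $m'$ blocks. Blocks $2,\dots,m'$ have size $\lfloor\delta n/m'\rfloor$, and block 1 takes the rest. With $z_i$ the average of $\xi$ over block $i$, compute

$$\tilde\theta=\bar\theta+\sum_{j=1}^{m'}G_j[z_1,\dots,z_j],\qquad W(A,J)=n\min_{v\in V_A}\|\tilde\theta-v\|^2.\tag{6}$$

**Step 3.** (Selection) Accept $A$ if $W(A,J)\le2(1+\gamma)\lambda|J|$ for every $J$. Let $\hat A$ be an accepted set of smallest size, and let $\hat\theta^{bc}$ maximize $L$ over $\Theta_{\hat A}$.

An undefined statistic is set to zero, and $\hat A=\emptyset$ if no set is accepted. Like (1), this is a combinatorial search, and we make no claim of polynomial running time.

## 3 Theory

We assume that $\hat\theta^{L_0}$ and $\hat\theta^{ml}$ exist, with ties broken so that a maximizer lying in $\Theta_{A_0}$ equals $\hat\theta^{ml}$. Classes of densities are assumed separable, so that suprema may be taken over countable subclasses.

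### 3.1 Constrained $L_0$-likelihood

Let $H(t,\mathcal F)$ be the logarithm of the least number of brackets $[l,u]$, with $\|u-l\|_{L_2(\mu)}\le t$, that cover $\mathcal F$. Put $\mathcal B_A(\varepsilon)=\{g^{1/2}(\theta,\cdot):\theta\in\Theta_A,\ h(\theta,\theta^0)\le\varepsilon\}$.

**Assumption A (Bracketing dimension).** For some $D\ge1$, $H(t,\mathcal B_A(\varepsilon))\le D\log(2\varepsilon/t)$ whenever $|A|\le p_0$ and $0<t\le\varepsilon$.

The condition of [17] corresponds to $D$ of order $p_0(\log p)^2$. It is printed there for $t>\varepsilon/16$, although the proof uses smaller $t$. We impose it for all $t$.

**Theorem 1 (Error bound and oracle properties).** *There are universal constants $c_1,c_2$ such that, under Assumption A, for all $(n,p_0,p)$,*

$$P(\hat\theta^{L_0}\ne\hat\theta^{ml})\le\exp\{-nC_{\min}+\Lambda+c_1D\log(2+nC_{\min}/D)\}.\tag{7}$$

*If $nC_{\min}\ge\Lambda+y$ with $y\ge c_2R$, then:*

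*(A) (Selection) The selected set is that of the oracle estimator with probability at least $1-e^{-y/2}$.*

*(B) (Estimation) $|Eh^2(\hat\theta^{L_0},\theta^0)-Eh^2(\hat\theta^{ml},\theta^0)|\le e^{-y/2}$.*

*(C) (Uniformity) Both bounds hold uniformly over all models and parameters satisfying these conditions.*

Since $R\to\infty$ as $p\to\infty$, the condition $nC_{\min}\ge\Lambda+c_2R$ gives consistent reconstruction. No smoothness or moment condition is involved.

**Remark.** Theorem 1 also covers the truncated $L_1$ constraint $\sum_j\min(|\beta_j|/\tau,1)\le p_0$ of [17]. For $A\ne A_0$, replace $\Theta_A$ by $\{\theta\in\Theta:|\beta_j|<\tau\text{ for }j\notin A\}$ in (2) and Assumption A. All of $\Theta_{A_0}$ is feasible, and every other feasible point lies in one of these sets with $|A|=p_0$. The proof is then unchanged.

### 3.2 Bias-corrected likelihood

Fix a constant $B\ge1$ and an integer $1\le m\le d$, where $m$ may grow with $n$. Call $\bar\theta\in\Theta_S$ *regular* if $\mathcal I$ is positive definite and the following hold for all $u,v\in V_S$ of norm at most $1/B$: the point $\bar\theta+v$ lies in $\Theta_S$, and

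$$\|F_j\|\le B^{j-1}\ \ (2\le j\le m),\qquad\Big\|F(v)-v-\sum_{j=2}^mF_j[v,\dots,v]\Big\|\le B^m\|v\|^{m+1},\tag{8}$$

$$\log E_{\bar\theta+v}\exp\langle u,\xi(Y)-F(v)\rangle\le\tfrac12(1+B\|u\|+B\|v\|)\|u\|^2,\tag{9}$$

$$8h^2(\bar\theta+u,\bar\theta+v)\le(1+B\|u\|+B\|v\|)\|u-v\|^2.\tag{10}$$

**Assumption B (Smoothness).** Let $S\supset A_0$, $|S|\le2K$ and $d\le x\le N/B^4$. With probability at least $1-e^{-x}$, the maximum likelihood estimate $\bar\theta$ over $\Theta_S$ from $N$ observations exists, is regular, and satisfies $\|\theta^0-\bar\theta\|\le B\sqrt{x/N}$.

All norms are Fisher norms, so eigenvalues play no role. Section 4 derives Assumption B from one moment condition at $\theta^0$.

**Theorem 2 (Dimension-free error bound).** *Fix $B$ and $\gamma$. Suppose that Assumption B holds and that, as $n\to\infty$,*

$$K\lambda=o(n),\qquad md=o(n),\qquad d(cd/n)^m=o(\lambda)\ \text{ for every fixed }c>0.\tag{11}$$

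*If*

$$nC_{\min}\ge\frac{(1+\gamma)^2}{4}\Big(\sqrt\lambda+\sqrt{\lambda+\log p_0}\Big)^2,\tag{12}$$

*then for all large $n$, uniformly over such $\theta^0$,*

$$P(\hat\theta^{bc}\ne\hat\theta^{ml})\le P(\hat A\ne A_0)\le150\,\gamma^{-1}pe^{-\lambda}.\tag{13}$$

*The same quantity bounds $|Eh^2(\hat\theta^{bc},\theta^0)-Eh^2(\hat\theta^{ml},\theta^0)|$.*

Take $\lambda=\log p+\log\log p$ with $p\to\infty$. Since $(1+\sqrt2)^2/4<1.46$, the choice $\gamma=0.01$ gives consistency under $nC_{\min}\ge\frac32\log p$. If $\log p_0=o(\log p)$, any constant above $1$ may replace $\frac32$.

Alternatively, take $\lambda=nC_{\min}/(1+\gamma)^2-\log p_0$, when this is at least $\log p$ and satisfies (11). Then (13) becomes

$$150\,\gamma^{-1}\exp\{-nC_{\min}/(1+\gamma)^2+\log(p_0p)\},$$

which has the form (3) with $c$ arbitrarily close to $1$. For fixed $m$, the last condition in (11) reads $d^{m+1}=o(n^m\lambda)$.

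### 3.3 Necessary condition for selection consistency

For a given model, let $\mathcal R=\inf_{\hat A}\sup_{\theta^0\in\Theta}P(\hat A\ne A_0)$, the infimum being over all selection methods.

**Theorem 3 (Lower bounds).** *Fix $(n,p_0,p)$. In each model below, every $\beta$ has $p_0$ nonzero entries, and the stated values of $D$ and $C_{\min}$ apply at every $\theta^0\in\Theta$.*

*(a) For each $x>0$, there is a model satisfying Assumption A with $D=1$ and $C_{\min}=(1-e^{-p_0x/n})/p_0$, such that*

$$\mathcal R\ge\tfrac16e^{\Lambda-x}\ \text{ if }x\ge\Lambda,\qquad\mathcal R\ge1-2e^{(x-\Lambda)/2}\ \text{ if }x<\Lambda.$$

*(b) Let $M=p-p_0+1$. For each integer $r\ge1$ and $0<b\le\frac12$, there is a model satisfying Assumption A with $D=7r$ and $C_{\min}=b$, such that*

$$\mathcal R\ge1-M^{-1/2}-\{M(1-b)^n(3+nb/r)^r\}^{-1/2}.\tag{14}$$

In (a), $x(1-p_0x/(2n))\le nC_{\min}\le x$. Hence neither the coefficient of $nC_{\min}$ nor that of $\Lambda$ in (7) can be improved.

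**Corollary 1 (Critical separation).** *Let $p\to\infty$, and consider models satisfying Assumption A.*

*(i) Suppose $D=o(\log p)$ and $p_0\log p=o(n)$, and fix $\epsilon\in(0,1)$. If $nC_{\min}\ge(1+\epsilon)\Lambda$, then $P(\hat\theta^{L_0}\ne\hat\theta^{ml})\to0$. Some models with $nC_{\min}\ge(1-\epsilon)\Lambda$ have $\mathcal R\to1$.*

*(ii) Suppose $D\ge\max(7,p_0)$ and $(\Lambda+R)^2=o(nR)$. If $nC_{\min}\ge\Lambda+c_2R$, then $P(\hat\theta^{L_0}\ne\hat\theta^{ml})\to0$. Some models with $nC_{\min}=\Lambda+R/30$ have $\mathcal R\to1$.*

Theorem 3(b) also shows that (3) cannot hold as stated. Take $r=\lfloor p_0(\log p)^2\rfloor\le n$ and $b=r/(2n)$. The entropy condition of [17] holds with a fixed constant, and $nC_{\min}/\log p\to\infty$. Yet $(1-b)^n\ge2^{-r}$, so $\mathcal R\to1$. The gap in [17] is the step deducing $C_{\min}\ge\varepsilon_{n,p_0,p}^2$, a quantity of order $p_0(\log p)^2/n$, from $C_{\min}\ge d_0(\log p)/n$. The direct argument for linear regression in [18] is unaffected.

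The models in Theorem 3 are not smooth. For smooth models the order $\log p$ remains necessary [17, Theorem 3], but we do not claim that the constant in (12) is optimal.

## 4 Exponential families

### 4.1 Theory for feature selection

Let $g(\theta,y)=\exp\{\theta^TT(y)-\psi(\theta)\}$ on its natural parameter space, and put $\|v\|_0^2=\operatorname{Var}_{\theta^0}(v^TT)$.

**Assumption C (Standardized tails).** There is a constant $\kappa\ge1$ such that, for every $S\supset A_0$ with $|S|\le2K$, $\|\cdot\|_0$ is a norm on $V_S$ and

$$E\exp\{|v^T(T-ET)|/\kappa\}\le2\qquad\text{for } v\in V_S,\ \|v\|_0\le1.$$

Up to constants, this is the standardized moment condition of [10], restricted to sparse directions.

**Proposition 1.** *Assumption C implies Assumption B for every $m$, with $B=9(16\kappa)^3$. If also $K\lambda+q\log(2+q)=o(n)$, then (11) holds with $m=\lceil\log d\rceil$, so that (12) implies (13).*

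The same derivation is not claimed for regression with an unknown covariate distribution, because $\mathcal I$ and $F$ then depend on that distribution.

### 4.2 Failure of constrained likelihood

The change of estimator in Theorem 2 is needed.

**Proposition 2.** *There are exponential families satisfying Assumption C with a universal $\kappa$, with $p=n$, $p_0=1$, $q=\lfloor n^{3/4}\rfloor$ and $nC_{\min}\ge c\sqrt n$ for a constant $c>0$, in which (1) selects $A_0$ with probability tending to zero.*

By Proposition 1, Algorithm 1 is consistent in these families.

## 5 Estimation of a precision matrix

Let $Y_i$ be $\nu$-variate normal with unknown mean and precision matrix $\Omega$. Take $\beta$ to be the $p=\nu(\nu-1)/2$ off-diagonal entries of $\Omega$, so that $p_0$ counts edges. There are $2\nu$ nuisance parameters, possibly far more than $n$. We compute $W(A,J)$ from only those variables incident to an edge of $A\cup J$, and use $d=10K$ and $m=\lceil\log d\rceil$.

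**Proposition 3.** *If $K\lambda=o(n)$, then (12) implies (13) for every positive definite $\Omega^0$ with at most $K$ edges. In particular, if $p\to\infty$, $K\log p=o(n)$ and $nC_{\min}\ge\frac32\log p$, then Algorithm 1 with $\lambda=\log p+\log\log p$ and $\gamma=0.01$ recovers the graph and the oracle estimator with probability tending to one.*

For comparison, Proposition 2 of [17] bounds the diagonal and the smallest eigenvalue of $\Omega$. The results of [14] assume a bounded spectrum and degrees below $\sqrt n$. The method of [13] needs no spectral bound, but is analyzed under a different signal condition and with a sample size proportional to the maximum degree.

## 6 Appendix

### Proof of Theorem 1

In this proof $c,c'$ denote universal constants. We use two standard results. Let $\mathcal W$ be a class of $[0,1]$-valued functions with $Qw^2\le\sigma^2$ for a probability measure $Q$. For an i.i.d. sample from $Q$, put $Z=\sup_w\sum_i\{Qw-w(Y_i)\}$. Suppose $\int_0^1\{1+H_Q(s\sigma)\}^{1/2}ds\le\mathcal J$, where $H_Q$ is the bracketing entropy of $\mathcal W$ in $L_2(Q)$.

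The bracketing maximal inequality [20, Lemma 3.4.2] gives $EZ\le c(\sqrt n\,\sigma\mathcal J+\mathcal J^2)$. Bousquet's inequality [4, Theorem 12.5] gives $\log Ee^{Z-EZ}\le(e-2)(n\sigma^2+2EZ)$. Together,

$$\log Ee^Z\le c'(n\sigma^2+\mathcal J^2).\tag{15}$$

The next lemma applies (15) inside each bracket, after a change of measure. Similar two-level coverings are used for logarithmic regret in [5, 8], and mixing with the true density is a standard device [20].

**Lemma 1.** *Let $f_0=g^{1/2}(\theta^0,\cdot)$, and let $\mathcal F$ be a class of root densities with $\int ff_0\,d\mu\le1-a$. Let $0<\zeta<1$, $0<t\le\zeta/2$ and $\mathcal J=\int_0^1\{1+H(st,\mathcal F)\}^{1/2}ds$. Then*

$$P\Big(\prod_i\frac f{f_0}(Y_i)\ge1\text{ for some }f\in\mathcal F\Big)\le\exp\{-(1-\zeta)na+c(nt^2/\zeta^2+\mathcal J^2)\}.$$

*Proof.* All integrals are over $\{f_0>0\}$. Put $\phi_f=f_0\{(1-\zeta)f+\zeta f_0\}$. Then $\int\phi_f\,d\mu\le e^{-(1-\zeta)a}$, and $\phi_f/f_0^2\ge(f/f_0)^{1-\zeta}$ by the arithmetic-geometric mean inequality. By Markov's inequality, the probability is at most

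$$\int\sup_{f\in\mathcal F}\prod_i\phi_f(y_i)\,d\mu^n.\tag{16}$$

Cover $\mathcal F$ by at most $e^{\mathcal J^2}$ brackets of size $t$, and fix one, $[l,u]$, that meets $\mathcal F$. Define

$$\Phi=f_0\{(1-\zeta)u+\zeta f_0\},\qquad\alpha=\int\Phi\,d\mu,\qquad dQ=\alpha^{-1}\Phi\,d\mu.$$

For $f$ in this bracket, let $w_f=1-\phi_f/\Phi=(1-\zeta)f_0(u-f)/\Phi\in[0,1]$. Since $\Phi\ge\zeta f_0^2$ and $\alpha\ge\zeta$, every $z\in L_2(\mu)$ satisfies

$$Q(f_0z/\Phi)^2\le\zeta^{-2}\int z^2d\mu.$$

So with $\sigma=t/\zeta\le\frac12$, we have $Qw_f^2\le\sigma^2$ and $H_Q(s\sigma)\le H(st,\mathcal F)$.

Now $\alpha(1-Qw_f)=\int\phi_f\,d\mu$, and $-\log(1-x)\le x+x^2$ on $[0,\frac12]$. Hence

$$\alpha^n\prod_i\{1-w_f(y_i)\}\le\Big(\int\phi_f\,d\mu\Big)^n\exp\Big\{nQw_f+n\sigma^2-\sum_iw_f(y_i)\Big\}\le e^{-(1-\zeta)na+n\sigma^2+Z}.$$

This bracket contributes to (16) at most the $Q^n$-expectation of the right side. Apply (15) and sum over brackets. ∎

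**Lemma 2.** *Under Assumption A, for $|A|\le p_0$ and $x\ge0$,*

$$P\{L(\theta)\ge L(\theta^0)\text{ for some }\theta\in\Theta_A\text{ with }nh^2(\theta,\theta^0)\ge x\}\le\exp\{-x+cD\log(2+x/D)\}.$$

*Proof.* For $c$ large the bound is trivial unless $4D\le x\le n$. For $y=2^jx\le n$, apply Lemma 1 to the shell $y\le nh^2\le2y$, with

$$a=y/n,\qquad\zeta=D/y,\qquad t=\zeta\sqrt{D/n}\le\zeta/2.$$

The shell lies in $\mathcal B_A(\varepsilon)$ with $\varepsilon^2=2y/n$, and $\varepsilon/t=\sqrt2(y/D)^{3/2}$. By Jensen's inequality, $\mathcal J^2\le1+D\{1+\log(2\varepsilon/t)\}$. Also $\zeta y=nt^2/\zeta^2=D$. The shell therefore contributes at most $e^{-\omega(y)}$, where $\omega(y)=y-c'D\log(2+y/D)$.

Since $2+kz\le(2+z)^k$, we have $\omega(kx)\ge k\omega(x)$ for integers $k\ge1$. If $\omega(x)\ge1$, the sum over $j\ge0$ is at most $e^{1-\omega(x)}$. Otherwise this bound exceeds one. As $D\ge1$, the factor $e$ can be absorbed in $c$. ∎

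If $\hat\theta^{L_0}\ne\hat\theta^{ml}$, then $\hat\theta^{L_0}\in\Theta_A$ for some $A\ne A_0$ with $|A|=p_0$, and $L(\hat\theta^{L_0})\ge L(\theta^0)$. There are $\binom{p_0}k\binom{p-p_0}k\le e^{k\Lambda}/(k!)^2$ such sets with $|A_0\setminus A|=k$. On each, $h^2\ge kC_{\min}$. By Lemma 2 and the inequality $2+kz\le(2+z)^k$, the error probability is at most $\sum_{k\ge1}s^k/(k!)^2$, where

$$s=\exp\{\Lambda-nC_{\min}+cD\log(2+nC_{\min}/D)\}.$$

The sum is at most $2s$ when $s\le1$, which proves (7).

Finally, write $nC_{\min}=\Lambda+y'$ with $y'\ge y$. Because $\log(1+z)\le\sqrt z$, the exponent in (7) is at most $-y'+c_1R+c_1\sqrt{Dy'}$. Since $D\le R/\log2$, this is at most $-y'/2$ for $c_2$ large. Statements (A)–(C) follow, using $h^2\le1$. ∎

### Proof of Theorem 2

**Lemma 3.** *At a regular point, $\|G_j\|\le(6B)^{j-1}$. If $\|v\|\le\rho\le1/(24B)$ and $w=F(v)$, then*

$$\|w-v\|\le2B\rho^2,\qquad\Big\|v-\sum_{j=1}^mG_j[w,\dots,w]\Big\|\le9\rho(12B\rho)^m.$$

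*Proof.* Let $a_1=1$ and $a_j=\sum_{l\ge2}\sum_{j_1+\dots+j_l=j}a_{j_1}\cdots a_{j_l}$. By (5), (8) and induction, $\|G_j\|\le a_jB^{j-1}$. The partial sums $s_N=\sum_{j\le N}a_j6^{-j}$ satisfy $s_N\le\frac16+\sum_{l\ge2}s_{N-1}^l$. Hence $s_N\le\frac14$ by induction. It follows that $a_j6^{-j}\le\frac1{12}$ for $j\ge2$, which bounds $\|G_j\|$.

By (8), $\|w-v\|\le\sum_{j\ge2}B^{j-1}\rho^j\le2B\rho^2$, so $\|w\|\le2\rho$. The series $G(w)=\sum_{j\ge1}G_j[w,\dots,w]$ thus converges absolutely, and $\|G(w)\|\le1/(4B)$.

Put $\Pi(u)=u+\sum_{l=2}^mF_l[u,\dots,u]$. By (5), $\Pi(G(w))=w$. On the ball of radius $1/(4B)$, the map $\Pi(u)-u$ has Lipschitz constant at most $\sum_{l\ge2}l4^{1-l}=7/9$. Therefore

$$\|v-G(w)\|\le\tfrac92\|\Pi(v)-w\|\le\tfrac92B^m\rho^{m+1}.$$

The terms of $G(w)$ with $j>m$ have total norm at most $4\rho(12B\rho)^m$. ∎

Below, constants depend only on $B$ and $\gamma$, and order terms are uniform in $A$, $J$ and $\theta^0$. Fix a pair $(A,J)$ with $A\cup J\supset A_0$. Put $k=|J|$, $\bar x=d+2k\lambda$ and $\rho=B(\bar x/\lfloor\delta n\rfloor)^{1/2}$. By (11) and the definition of $m'$, we have $m'\bar x=o(n)$. Let $\mathcal E$ be the event that the pilot is regular and $\|\theta^0-\bar\theta\|\le\rho$. For large $n$, Assumption B gives $P(\mathcal E^c)\le e^{-\bar x}$.

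**Lemma 4.** *For large $n$, any unit vector $a$ determined by the pilot, and $k\lambda\le x\le2k\lambda$,*

$$P\Big(\mathcal E^c\ \text{ or }\ \sqrt n\,\langle a,\tilde\theta-\theta^0\rangle>\sqrt{2x/(1-3\delta)}\Big)\le3e^{-x}.$$

*Proof.* Condition on a pilot in $\mathcal E$, and put $v=\theta^0-\bar\theta$ and $w=F(v)$. The $z_i$ are independent with mean $w$. Their block sizes satisfy $N_1\ge(1-2\delta)n$ and $\max_i\bar x/N_i\to0$. For a fixed vector $b$ and $0<y\le3\bar x$, use Chernoff's bound and (9), with $u$ parallel to $b$ and of norm $\sqrt{2y/N_i}$. This gives

$$P\{\langle b,z_i-w\rangle>(1+\epsilon_n)\|b\|\sqrt{2y/N_i}\}\le e^{-y},\tag{17}$$

where $\epsilon_n\to0$ is deterministic.

Apply (17) with $y=3\bar x$ to a $\frac12$-net of the unit sphere having at most $5^d$ points. Outside an event of probability $m'e^{-\bar x}$,

$$\|z_1\|=O(\sqrt{\bar x/n}),\qquad\max(\|w\|,\|z_1\|,\dots,\|z_{m'}\|)\le s,\tag{18}$$

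for a deterministic $s=O(\sqrt{m'\bar x/n})=o(1)$.

Replacing the $z_i$ in (6) by $w$ one at a time gives

$$\langle a,\tilde\theta-\theta^0\rangle=\Big\langle a,\sum_{j\le m'}G_j[w,\dots,w]-v\Big\rangle+\sum_{i=1}^{m'}\langle b_i,z_i-w\rangle,\tag{19}$$

where $b_i$ is defined by

$$\langle b_i,u\rangle=\sum_{j=i}^{m'}\langle a,G_j[z_1,\dots,z_{i-1},u,w,\dots,w]\rangle.$$

By Lemma 3, $n$ times the square of the first term in (19) is at most $c\bar x(c\bar x/n)^{m'}$. If $k\lambda\le d$, then $\bar x\le3d$ and $m'=m$, so this is $o(\lambda)$ by (11). Otherwise $\bar x\le3k\lambda=o(n)$, and it is $o(k\lambda)$. In both cases the first term is $o(\sqrt{x/n})$.

On the event (18), Lemma 3 gives $\|b_1\|\le1+o(1)$, and $\|b_i\|\le12B\|z_1\|(6Bs)^{i-2}$ for $i\ge2$. Each $b_i$ depends only on the pilot and earlier blocks, so (17) applies conditionally. Use $y=x$ for $i=1$, and $y=x+i\le\bar x$ for $i\ge2$. The sum in (19) is then at most

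$$(1+o(1))\sqrt{\frac{2x}{(1-2\delta)n}}+O\Big(\sqrt{\frac{m'\bar x}n}\Big)\sum_{i\ge2}(6Bs)^{i-2}\sqrt{\frac{x+i}n}.$$

The second term is $o(\sqrt{x/n})$, because $x\ge\log2$. The excluded events, including $\mathcal E^c$, have total probability at most

$$(1+m')e^{-\bar x}+e^{-x}+\sum_{i\ge2}e^{-x-i}\le3e^{-x},$$

since $m'\le d$ and $\bar x\ge d+x$. ∎

*The true set is accepted.* Take $A=A_0$. Since $\theta^0\in V_{A_0}$, the quantity $\sqrt{W(A_0,J)/n}$ is the norm of the projection of $\tilde\theta-\theta^0$ on the $k$-dimensional orthogonal complement of $V_{A_0}$ in $V_S$. Apply Lemma 4 with $x=k\lambda$ to a $\delta$-net of the unit sphere of that complement, with at most $(3/\delta)^k$ points. Except with probability $3(3/\delta)^ke^{-k\lambda}$,

$$W(A_0,J)\le\frac{2k\lambda}{(1-\delta)^2(1-3\delta)}\le2(1+\gamma)k\lambda.$$

There are at most $p^k$ sets $J$ of size $k$. So $A_0$ is rejected with probability at most $3\sum_{k\ge1}z^k$, where $z=30pe^{-\lambda}/\gamma$.

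*Every other set of size at most $p_0$ is rejected.* For such a set $A$, take $J=A_0\setminus A$. Let $\ell\le6\lambda$ denote the right side of (12). On $\mathcal E$, let $\theta'$ be the projection of $\theta^0$ on $V_A$, and put $\Delta=\|\theta^0-\theta'\|$.

If $n\Delta^2<8k\ell$, then $\Delta=o(1)$. In that case $\theta'\in\Theta_A$, and (2) and (10) give $8kC_{\min}\le(1+o(1))\Delta^2$. So in either case

$$\sqrt n\,\Delta\ge(1-o(1))\sqrt{8k\ell}=(1-o(1))(1+\gamma)\sqrt{2k}\,\Big(\sqrt\lambda+\sqrt{\lambda+\log p_0}\Big).$$

The unit vector $a=(\theta'-\theta^0)/\Delta$ is orthogonal to $V_A$. Apply Lemma 4 with $x=k(\lambda+\log p_0)$. For large $n$, except with probability $3e^{-x}$,

$$\sqrt{W(A,J)}\ge\sqrt n\,\Delta-\sqrt n\,\langle a,\tilde\theta-\theta^0\rangle\ge\sqrt n\,\Delta-\sqrt{2(1+\gamma)x}>\sqrt{2(1+\gamma)k\lambda}.$$

The number of sets $A$ with a given $k$ is at most $\binom{p_0}k\sum_{j\le k}\binom{p-p_0}j\le(p_0p)^k$. So one of them is accepted with probability at most $3\sum_{k\ge1}(pe^{-\lambda})^k\le3\sum_{k\ge1}(z/30)^k$.

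Outside these two events, $\hat A=A_0$. If $5z<1$, their total probability is at most $5z$. Otherwise (13) is trivial. The risk statement follows from $h^2\le1$. ∎

### Proof of Theorem 3

**(a)** Let $\beta$ range over indicators of sets $A$ of size $p_0$, with no nuisance parameter. Choose $\pi_0,\pi_1\in(0,1]$ with $\pi_0\pi_1=e^{-x}$. An observation has $p$ independent coordinates. Coordinate $j$ is an erasure symbol with probability $\pi_{\beta_j}^{1/n}$, and equals $\beta_j$ otherwise.

Two sets with $|A\setminus A'|=k$ have $h^2=1-e^{-kx/n}$. The ratio $h^2/k$ is smallest at $k=p_0$, which gives $C_{\min}$. Each $\Theta_A$ with $|A|\le p_0$ has at most one point, so Assumption A holds with $D=1$.

Let $N_1$ and $N_0$ count the coordinates inside and outside $A_0$ that are erased in all $n$ observations. They are independent, with laws $\mathrm{Bin}(p_0,\pi_1)$ and $\mathrm{Bin}(p-p_0,\pi_0)$. Under the uniform prior, the posterior is uniform on $\binom{N_0+N_1}{N_1}$ sets.

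If $x\ge\Lambda$, take $\pi_1=1/p_0$. Then

$$\mathcal R\ge\tfrac12P(N_1\ge1)P(N_0\ge1)\ge\tfrac12(1-e^{-1})^2e^{\Lambda-x}\ge\tfrac16e^{\Lambda-x}.$$

If $x<\Lambda$, put $w=e^{(\Lambda-x)/2}$ and take $\pi_1=\min(1,w/p_0)$. Then $\pi_0\le1$ and $(p-p_0)\pi_0\ge w$. Hence

$$1-\mathcal R\le P(N_1=0)+E(N_0+1)^{-1}\le e^{-w}+1/w\le2/w.$$

**(b)** Let $\beta$ be the indicator of $\{1,\dots,p_0-1\}\cup\{j\}$, where $p_0\le j\le p$. The nuisance parameter consists of $i\in\{1,\dots,3^r\}$ and $\eta\in[0,b]^r$. An observation is $(T,U)$, where $U$ is an array indexed by the pairs $(j,i)$. Under $\mu$, $T$ is uniform on $\{1,\dots,r\}$, the entries of $U$ are uniform on $[0,1]$, and all are independent. Define

$$g_{j,i,\eta}=(1-b)^{-1}I\{U_{ji}\notin(\eta_T,\eta_T+b)\}.$$

Two densities with different pairs $(j,i)$ have $h^2=b$ and $\int gg'\,d\mu=1$. In particular, $C_{\min}=b$. Two densities with the same pair have

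$$h^2=\frac{\|\eta-\eta'\|_1}{r(1-b)},\qquad\int gg'\,d\mu=\frac{1-h^2}{1-b}\le\frac{e^{-\|\eta-\eta'\|_1/r}}{1-b}.$$

*Entropy.* In both cases, $h\le\varepsilon$ implies $\|\eta-\eta^0\|_1\le r\varepsilon^2$. Partition $\mathbb R^r$ into cubes of side $t^2/4$, with a vertex at $\eta^0$. For fixed $(j,i)$, the root densities from one cube vary only on a set of measure at most $t^2/2$. They therefore lie in one bracket of size $t$. With $z=4\varepsilon^2/t^2$, at most $2^r\binom{\lfloor rz\rfloor+r}r\le\{2e(1+z)\}^r$ cubes are needed. A set $A$ with $|A|\le p_0$ admits at most one $j$, so

$$H(t,\mathcal B_A(\varepsilon))\le r\log(30e\,\varepsilon^2/t^2)\le7r\log(2\varepsilon/t).$$

*Risk.* Let $\ell_j$ be the density of the sample when $(i,\eta)$ is drawn uniformly. With $y=nb/r$,

$$\int\ell_j^2\,d\mu^n\le1+3^{-r}(1-b)^{-n}\varphi(y)^r,\qquad\varphi(y)=\int_0^1\!\!\int_0^1e^{-y|s-s'|}ds\,ds'=\frac{2(y-1+e^{-y})}{y^2}.$$

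We have $\varphi(y)\le3/(3+y)$. Indeed, this is equivalent to $(y^2-4y+6)e^y\ge6+2y$, and the left side is convex with tangent $6+2y$ at zero. By the Cauchy–Schwarz inequality,

$$1-\mathcal R\le\frac1M\int\max_j\ell_j\,d\mu^n\le\frac1M\Big(\sum_j\int\ell_j^2\,d\mu^n\Big)^{1/2}\le\Big\{\frac{1+(1-b)^{-n}(3+y)^{-r}}M\Big\}^{1/2}.$$

This implies (14). ∎

### Proof of Corollary 1

The positive statements follow from Theorem 1, since $R\to\infty$, and $R=o(\Lambda)$ in case (i). For the converse in (i), use Theorem 3(a) with $x=(1-\epsilon/2)\Lambda$.

For the converse in (ii), use Theorem 3(b) with $r=\lfloor D/7\rfloor\ge D/14$ and $nb=\Lambda+R/30$. The hypotheses give $nb^2=o(R)$ and $R=o(n)$, so $b\to0$. Also $\log p_0\le\log D=o(R)$. Hence

$$\log\{M(1-b)^n(3+nb/r)^r\}\ge\Lambda-\log p_0-nb-nb^2+R/14\to\infty.\qquad∎$$

### Proof of Proposition 1

Fix $S$, work in $V_S$, and center $T$ so that $ET=0$. For real $u,v$ with $\|u\|_0,\|v\|_0\le1/(4\kappa)$, the Cauchy–Schwarz and Jensen inequalities give

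$$|Ee^{(u+iv)^TT}-1|\le Ee^{|u^TT|+|v^TT|}-1\le\sqrt2-1.$$

So $\log Ee^{z^TT}$ is holomorphic and bounded by $1$ in the interior of this region. For real $z$ it equals $\psi(\theta^0+z)-\psi(\theta^0)$. Cauchy's estimate along complex lines yields

$$|\psi^{(j)}(\theta)[v,\dots,v]|\le j!(8\kappa)^j\|v\|_0^j\qquad\text{for }\|\theta-\theta^0\|_0\le1/(8\kappa).$$

The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal [1]. Thus $j!(8\kappa)^j$ bounds the operator norm relative to $\|\cdot\|_0$.

Put $\kappa_1=16\kappa$ and $B=9\kappa_1^3$, and let $\mathcal N=\{\theta:\|\theta-\theta^0\|_0\le6/B\}$. The case $j=3$ shows that $\psi''(\theta)[v,v]/\|v\|_0^2\in[\frac12,\frac32]$ on $\mathcal N$. Now take $\bar\theta$ with $\|\bar\theta-\theta^0\|_0\le3/B$. In its Fisher norm, $\|\psi^{(j)}\|\le j!\kappa_1^j$ on $\mathcal N$, and $\mathcal N$ contains the ball of radius $2/B$ about $\bar\theta$. We check that $\bar\theta$ is regular.

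* We have $\langle a,F(v)\rangle=\psi'(\bar\theta+v)[a]-\psi'(\bar\theta)[a]$. Taylor's theorem gives (8), because $(j+1)\kappa_1^{j+1}\le B^{j-1}$ for $j\ge2$.
* The left side of (9) is $\psi(\bar\theta+v+u)-\psi(\bar\theta+v)-\psi'(\bar\theta+v)[u]$. Since $\|\psi'''\|\le B$ on $\mathcal N$, (9) follows.
* We have $h^2(\theta,\theta')\le\frac12\psi(\theta)+\frac12\psi(\theta')-\psi(\frac{\theta+\theta'}2)$. This is at most one eighth of the maximum of $\psi''[\theta-\theta',\theta-\theta']$ on the segment joining the two points, which gives (10).

It remains to locate the pilot. Let $\bar T$ be the mean of $N$ observations, and let $d\le x\le N/B^4$. By (9) at $\theta^0$, $P(a^T\bar T\ge2\sqrt{3x/N})\le e^{-3x}$ whenever $\|a\|_0=1$. A $\frac12$-net then gives $\sup_{\|a\|_0=1}a^T\bar T\le7\sqrt{x/N}$ with probability at least $1-e^{-x}$.

On this event, the average log-likelihood ratio at $\theta^0+u\in\mathcal N$ is at most $7\sqrt{x/N}\,\|u\|_0-\|u\|_0^2/4$. It is negative on the sphere $\|u\|_0=30\sqrt{x/N}\le3/B$. By concavity, the maximizer exists and lies inside that sphere. It is therefore regular, and Assumption B holds.

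For $m=\lceil\log d\rceil$, we have $md=O\{K\log p+q\log(2+q)\}=o(n)$ and $d(cd/n)^m\le(ecd/n)^m\to0$. This proves (11). ∎

### Proof of Proposition 2

Let $Y=(Z_1,\dots,Z_p,U)$ and $T(Y)=Y$. Under $\mu$, let $Z_1$ be uniform on $\{1,2\}$, let $U\mid Z_1\sim N_q(0,Z_1I)$, and let $Z_2,\dots,Z_p$ be independent standard normal variables, independent of $(Z_1,U)$. Then

$$\psi(\theta)=\psi_0(s)+\tfrac12\sum_{j\ge2}\beta_j^2,\qquad s=\beta_1+\tfrac12|\eta|^2,\qquad\psi_0(s)=\log\frac{e^s+e^{2s}}2,$$

where $|\cdot|$ is the Euclidean norm. Under $\theta$, the variable $Z_1-1$ is Bernoulli with log-odds $s$, and $U\mid Z_1\sim N_q(Z_1\eta,Z_1I)$.

Take $\beta_1^0=b=q/(3n)$, and all other parameters zero. The coordinates of $T$ are then uncorrelated, with variances bounded away from zero. Centered linear forms $v^T(T-ET)$ are sub-Gaussian with norm $O(|v|)$. So Assumption C holds with a universal $\kappa$.

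Every competitor in (2) has $\beta_1=0$, so $s=|\eta|^2/2$. If $s\ge b/2$, the conditional law of $U$ gives $h^2\ge1-e^{-b/8}$. If $s<b/2$, the law of $Z_1$ gives $h^2\ge cb^2$. Thus $nC_{\min}$ is at least a constant multiple of $nb^2\asymp\sqrt n$.

The maximum likelihood estimate over $\Theta_{\{1\}}$ has $\hat s=\operatorname{logit}(\bar Z_1-1)=b+O_P(n^{-1/2})$ and $\hat\eta=\bar U/\bar Z_1$. Moreover, $n\bar Z_1|\hat\eta|^2\sim\chi_q^2$ and $\bar Z_1=\frac32+O_P(b)$. Therefore

$$\tfrac12|\hat\eta|^2=b\{1+O_P(q^{-1/2}+b)\}=b+O_P(n^{-1/2}),\qquad\hat\beta_1=\hat s-\tfrac12|\hat\eta|^2=O_P(n^{-1/2}).$$

Since $\psi_0''\le\frac14$, replacing $\hat\beta_1$ by zero lowers $L$ by at most $n\hat\beta_1^2/8=O_P(1)$. Adding the best feature $j\ge2$ then raises $L$ by $\max_{j\ge2}n\bar Z_j^2/2$, which tends to infinity in probability. So (1) omits feature 1 with probability tending to one. ∎

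### Proof of Proposition 3

The normal family is an exponential family with sufficient statistics $-y_jy_l$ for $j<l$, $-y_j^2/2$ and $y_j$. Hence $Z=v^T(T-ET)$ is a polynomial of degree at most two in Gaussian variables, and it is nonconstant for $v\ne0$. Hypercontractivity [9, Theorem 5.10] gives $(E|Z|^j)^{1/j}\le(j-1)(EZ^2)^{1/2}$ for $j\ge2$. If $EZ^2\le1$, then

$$Ee^{|Z|/(2e)}\le1+\sum_{j\ge1}\frac{j^j}{j!\,(2e)^j}\le2.$$

So Assumption C holds with $\kappa=2e$, in every dimension and for every $\Omega^0$.

Let $S\supset A_0$ with $|S|\le2K$. At most $4K$ variables are incident to $S$, and under the truth they are independent of the others. Their precision matrix is the corresponding block of $\Omega^0$. Their model with edge set $S$ has dimension at most $2K+8K=d$. The proof of Proposition 1 therefore gives Assumption B for this model, and (11) holds because $d\log d=O(K\lambda)$.

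A distribution in this marginal model with edges in $A$ extends to a member of $\Theta_A$, by adjoining the true law of the remaining variables independently. The extension preserves the Hellinger distance to the truth. Hence $h^2\ge|A_0\setminus A|\,C_{\min}$ also holds in the marginal model when $|A|\le p_0$. The proof of Theorem 2 treats one set $S$ at a time and uses only these facts, so (13) follows. ∎
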